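# Stability of Proportionate Recursive Least Squares and Maximum Correntropy Adaptive Filtering Algorithms under Colored Input

Claude

*Autonomous unpublished manuscript*

## Abstract

The recursive least squares (RLS) algorithm is valued for its insensitivity to the eigenvalue spread $\chi$ of the input. The proportionate RLS (PRLS) and proportionate recursive maximum correntropy criterion (PRMCC) algorithms multiply the gain vector by a diagonal matrix, and the usual mean analysis suggests that they inherit this property. We show that they do not.

First, we study the linearized error recursion for independent Gaussian regressors and proportionate gains bounded above and below. The length $N$ tends to infinity, with $1-\lambda$ polynomially small, $(1-\lambda)N\to0$ and $(1-\lambda)N\chi$ bounded, where $\lambda$ is the forgetting factor. The limiting learning curve is bounded if and only if the largest eigenvalue of an explicit integral operator is less than one.

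Second, we study the unmodified nonlinear algorithms on a noise-free tapped delay line with Gaussian first-order autoregressive input. Fix any parameters for which the proportionate matrix of the true system is not a multiple of the identity. Once the input is sufficiently correlated, the algorithms almost surely fail to converge to the true system from any other starting point.

## 1. Introduction

The RLS algorithm is usually preferred to the least mean squares (LMS) algorithm when the input is strongly colored. The stability range of the LMS depends on the input eigenvalues [1], whereas the convergence and misadjustment of the RLS are essentially independent of their spread [2]. The recursive maximum correntropy criterion (RMCC) algorithm keeps the RLS structure and adds robustness to outliers [3].

Proportionate updating was introduced for the normalized LMS (NLMS) algorithm to exploit sparsity [4]. In [5], it was observed that a proportionate NLMS filter with fixed gains is an NLMS filter with rescaled input, so that ill-conditioning appears as slow convergence. In [6], proportionate updating was applied to the RLS, giving the PRLS. In [7], Qin, Tao, Yang and Jiang applied it to the RMCC, giving the PRMCC. They derived a stability condition and the steady-state error for white input, after replacing the inverse correlation matrix by its mean. The input covariance cancels from the resulting mean recursion.

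This raises the question of how much input coloring the PRLS and PRMCC can tolerate. We have not found it treated in the literature, and we give two answers.

- For the linearized recursion with independent regressors, Theorem 1 gives the exact stability boundary and steady-state excess error in a long-filter limit. The random fluctuations of the inverse correlation matrix affect the boundary at leading order.
- For the actual algorithms on a noise-free delay line with unequal gains, Theorem 2 shows that no parameter choice ensures convergence for all Gaussian autoregressive inputs. It uses neither linearization nor the independence assumption.

Several ideas come from elsewhere. Limiting learning curves and critical step sizes for stochastic gradient descent were obtained from a one-time Volterra equation in [8]. Here the memory of the correlation matrix leads to a two-time equation. Spectral-radius tests for white multiplicative noise are developed in [9], and the destabilization of non-normal systems by fluctuations is discussed in [10]. Our moment computation uses the standard genus expansion [11].

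Section 2 recalls the algorithms. Section 3 states the results, Section 4 works out an example, and Section 5 concludes. The proofs of the theorems are in the appendices.

**Notation:** Matrices and vectors are set in bold. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\circ$ for the entrywise product. The coordinate vectors are $\mathbf e_j$, and $\log^{\pm}x=\max(\pm\log x,0)$. Throughout, $\mu=1-\lambda$, and $c$ denotes a positive constant that may change between occurrences.

## 2. Proportionate Recursive Adaptive Filtering Algorithms

### 2.1. The PRMCC and PRLS Algorithms

Let $d(n)=\mathbf w_o^T\mathbf x(n)+v(n)$ with $\mathbf w_o\in\mathbb R^N$, and let $0<\lambda<1$. The PRMCC [7, Algorithm 1] can be written as

$$
\begin{aligned}
e(n)&=d(n)-\mathbf w^T(n-1)\mathbf x(n),\qquad q(n)=\exp\!\big(-e^2(n)/2\sigma^2\big),\\
\mathbf R(n)&=\lambda\mathbf R(n-1)+q(n)\mathbf x(n)\mathbf x^T(n),\\
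\mathbf w(n)&=\mathbf w(n-1)+\mathbf G(\mathbf w(n-1))\,\mathbf R^{-1}(n)\mathbf x(n)\,q(n)e(n).
\end{aligned}\tag{1}
$$

The proportionate matrix $\mathbf G(\mathbf w)$ is diagonal, with entries

$$
g_i(\mathbf w)=\theta\left[\frac{1-\alpha}{2N}+\frac{(1+\alpha)|w_i|}{2\|\mathbf w\|_1+\epsilon}\right].
$$

Here $\theta>0$ is the trace controller, $-1\le\alpha<1$ and $\epsilon>0$. The PRLS is the case $\sigma=\infty$. We put $\mathbf h(n)=\mathbf w_o-\mathbf w(n)$ and $\mathbf G=\mathbf G(\mathbf w_o)=\mathrm{diag}(g_1,\dots,g_N)$.

### 2.2. The Linearized Error Recursion

Let $f(e)=e\exp(-e^2/2\sigma^2)$. Following [7, Appendix A], freeze the proportionate matrix at $\mathbf G$, evaluate the weights in $\mathbf R(n)$ at the noise, and expand $f$ to first order about the noise. With the correlation matrix in steady state and $\mathbf h(0)=\mathbf 0$, this gives

$$
\begin{aligned}
\mathbf h(n)&=\mathbf h(n-1)-\mathbf G\mathbf R^{-1}(n)\mathbf x(n)\big[\psi_n\mathbf x^T(n)\mathbf h(n-1)+\phi_n\big],\\
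\mathbf R(n)&=\sum_{j\ge0}\lambda^jq_{n-j}\,\mathbf x(n-j)\mathbf x^T(n-j).
\end{aligned}\tag{2}
$$

The triple $(q_n,\psi_n,\phi_n)$ is $(e^{-v^2/2\sigma^2},f'(v),f(v))$ at $v=v(n)$, divided by a common constant so that $\mathrm E[q_n]=1$. This division does not change $\mathbf h(n)$. Unlike [7], we keep $\mathbf R(n)$ random.

Recursions of the form (2) are also exact small-noise limits of (1). Suppose that

$$
v(n)=s\,\iota_nv_n'+(1-\iota_n)o_n/s,
$$

where $\iota_n$ is Bernoulli with mean $\pi_0>0$ and $o_n\ne0$. Start (1) from $\mathbf w_o$ and $\mathbf R(0)=\sum_{j\ge0}\lambda^j\iota_{-j}\mathbf x(-j)\mathbf x^T(-j)$. As $s\to0$, we have $q(n)\to\iota_n$, and $q(n)e(n)/s\to0$ at the outliers. By induction on $n$, the scaled error $\mathbf h(n)/s$ converges to the solution of (2) with triple $(\iota_n,\iota_n,\iota_nv_n')/\pi_0$. The same holds for the PRLS when $\pi_0=1$.

## 3. Performance Analysis

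Let $\mathbf C\succ0$ be the input covariance, $\chi$ its condition number, and $\beta=\mathrm E[\psi_n]$. Replacing $\mathbf R^{-1}(n)$ by $\mu\mathbf C^{-1}$ gives the mean transition matrix $\mathbf I-\mu\beta\mathbf G$, and hence the condition

$$
\mu\beta\max_i g_i<2.\tag{3}
$$

Up to a Taylor approximation of $\beta$, this is the stability condition of [7]. It does not involve $\mathbf C$.

After whitening the input, however, the proportionate matrix becomes $\mathbf C^{1/2}\mathbf G\mathbf C^{-1/2}$. This matrix has the eigenvalues of $\mathbf G$, but its norm can be of order $\sqrt\chi$. The eigenvalues govern the mean, whereas the norm governs the fluctuations.

### 3.1. Performance Analysis for Long Filters

This subsection uses the following assumptions.

**Assumption 1.** The triples $(q_n,\psi_n,\phi_n)$ are i.i.d. and independent of the input, and their law does not depend on $N$. The variables $q\ge0$ and $\psi$ are bounded, $\mathrm E[q]=1$, $\beta>0$ and $0<\mathrm E[\phi^4]<\infty$.

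**Assumption 2.** The regressors are i.i.d. $\mathcal N(\mathbf 0,\mathbf C)$.

**Assumption 3.** As $N\to\infty$, we have $\mu\ge N^{-A}$ for some fixed $A$, $\mu N\to0$ and $\mu N\chi=O(1)$. The gains lie in a fixed interval $[g_-,g_+]\subset(0,\infty)$. With $\mathbf H=\mathbf C\circ\mathbf C^{-1}$, the following limit exists for all $a,b\ge0$:

$$
T(a,b)=\lim_{N\to\infty}\mu\sum_{i,j}H_{ij}\,g_ig_j\,e^{-\beta g_ia-\beta g_jb}.\tag{4}
$$

The condition on the gains holds when $\theta$ is proportional to $N$ and a fixed fraction of the taps are active with comparable magnitudes. Given the other conditions, the limit (4) always exists along a subsequence.

#### 3.1.1. Stability Condition and Steady-state Performance

Define

$$
\tau(\omega)=\lim_{N\to\infty}\mu\sum_{i,j}\frac{H_{ij}\,g_ig_j}{(\beta g_i+\mathrm i\omega)(\beta g_j-\mathrm i\omega)},
\qquad
\Psi(\omega)=\mathrm E\left|\psi-\frac{\beta q}{1+\mathrm i\omega}\right|^2 .
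$$

Both functions are nonnegative. On $L^2(\mathbb R,d\omega/2\pi)$, consider the compact self-adjoint operator

$$
(\mathcal Ku)(\omega)=\int\sqrt{\tau(\omega)}\;\Psi(\omega-\omega')\sqrt{\tau(\omega')}\;u(\omega')\,\frac{d\omega'}{2\pi},\tag{5}
$$

and let $\Lambda$ be its largest eigenvalue.

**Theorem 1.** *Let $\mathbf h(n)$ solve (2) under Assumptions 1–3. For each $t\ge0$, the excess error $\mathbf h^T(n)\mathbf C\mathbf h(n)$ at $n=\lfloor t/\mu\rfloor$ converges in probability to a finite deterministic value $\xi(t)$. The function $\xi$ is nondecreasing, and it is bounded if and only if*

$$
\Lambda<1.\tag{6}
$$

*In that case,*

$$
\xi(\infty)=\mathrm E[\phi^2]\,\big\langle\sqrt\tau,(I-\mathcal K)^{-1}\sqrt\tau\big\rangle.\tag{7}
$$

*If $\Lambda>1$, then $\limsup_{t\to\infty}t^{-1}\log\xi(t)>0$.*

The proof is given in Appendices A and B.

Condition (3) holds for all large $N$ in this regime, so it does not detect the boundary (6). For the RLS and RMCC, we have $\mathbf G=\mathbf I$ and $\sum_{i,j}H_{ij}=N$. Thus $\tau=0$ and $\xi\equiv0$ for every admissible covariance. The instability requires both coloring and unequal gains.

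#### 3.1.2. The Critical Trace Controller

Take $q=\psi=1$, which describes the PRLS and the small-noise PRMCC without outliers. Then

$$
\Psi(\omega)=\frac{\omega^2}{1+\omega^2}.
$$

The outlier model of Section 2.2 simply divides $\Psi$, and hence $\Lambda$, by $\pi_0$.

**Corollary 1.** *Under Assumptions 1–3, let $q=\psi=1$ and $\tau\not\equiv0$. Let $\check\tau$ be the inverse Fourier transform of $\tau$, and put*

$$
\Lambda_0=\int\tau\,\frac{d\omega}{2\pi}=\lim_{N\to\infty}\mu\sum_{i,j}H_{ij}\frac{g_ig_j}{g_i+g_j}.
$$

*Then*

$$
\Lambda_0-\frac1{\Lambda_0}\int_0^\infty\check\tau^2(x)e^{-x}dx\;\le\;\Lambda\;<\;\Lambda_0.\tag{8}
$$

*Moreover, there is a unique $s_c\in(0,\infty)$ such that the filter with trace controller $s\theta$ satisfies (6) exactly when $s<s_c$.*

*Proof.* The kernel of $\mathcal K$ is nonnegative, so it has a nonnegative top eigenfunction. The upper bound then follows from $\Psi<1$ and the Cauchy–Schwarz inequality. The lower bound is the Rayleigh quotient of $\sqrt\tau$, since $1/(1+\omega^2)$ is the transform of $e^{-|x|}/2$.

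Replacing $\theta$ by $s\theta$ replaces $\tau(\omega)$ by $\tau(\omega/s)$. The new operator is unitarily equivalent to the one with kernel $s\sqrt{\tau(\omega)}\,\Psi(s(\omega-\omega'))\sqrt{\tau(\omega')}$. Hence $\Lambda(s)/s$ is positive, continuous, nondecreasing and at most $\Lambda_0$. It follows that $\Lambda(s)$ increases strictly from $0$ to $\infty$. ∎

If $\mathbf R^{-1}(n)$ is replaced by $\mu\mathbf C^{-1}$, the proof of Theorem 1 gives $\Psi\equiv1$ and the test $\Lambda_0<1$. By (8), this common approximation misplaces the boundary, even though the relative fluctuations of $\mathbf R(n)$ tend to zero.

### 3.2. Performance Analysis for a Tapped Delay Line

We now drop Assumptions 1–3 and return to the nonlinear algorithm (1). Let $\mathbf x(n)=[x(n),\dots,x(n-N+1)]^T$, where

$$
x(n)=\rho x(n-1)+u_n
$$

is stationary and the $u_n$ are i.i.d. $\mathcal N(0,1)$. Let $v(n)\equiv0$.

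**Theorem 2.** *Fix $N\ge2$, $\lambda\in(0,1)$, $\theta>0$, $\alpha\in(-1,1)$ and $\epsilon>0$. Suppose that the taps of $\mathbf w_o$ do not all have the same magnitude. Then there is $\rho_0<1$ with the following property. For every $\rho\in(\rho_0,1)$ and $\sigma\in(0,\infty]$, there is $r>0$ such that, for every deterministic $\mathbf w(0)\neq\mathbf w_o$ and $\mathbf R(0)\succ0$,*

$$
\Pr\big(\|\mathbf w(n)-\mathbf w_o\|>r\ \text{ infinitely often}\big)=1.
$$

The proof is given in Appendix C. The conclusion holds however small $\theta$ is and however close the initial estimate is to $\mathbf w_o$. On the same data, the RLS satisfies $\mathbf h(n)=\lambda^n\mathbf R^{-1}(n)\mathbf R(0)\mathbf h(0)$ and converges almost surely for every $\rho$.

## 4. A Sparse System Example

Suppose that the active taps have equal magnitude, and let $\mathbf E$ be the coordinate projection onto them. Let $g_a$ and $g_z$ be the limiting gains of the active and zero taps. Take $q=\psi=1$, and put

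$$
\nu=\lim_{N\to\infty}\mu\,\mathrm{tr}(\mathbf C^{-1}\mathbf E\mathbf C\mathbf E).
$$

The rows of $\mathbf H$ sum to one and $\mu N\to0$. Therefore

$$
\tau(\omega)=\frac{\nu(g_a-g_z)^2\omega^2}{(g_a^2+\omega^2)(g_z^2+\omega^2)},\qquad
\Lambda_0=\frac{\nu(g_a-g_z)^2}{2(g_a+g_z)}.
$$

For $\nu>0$ and $g_a\ne g_z$, partial fractions give

$$
\check\tau(x)=\Lambda_0\,\frac{g_ae^{-g_a|x|}-g_ze^{-g_z|x|}}{g_a-g_z}.
$$

Thus (8) becomes

$$
1-\frac{1+g_a+g_z+2g_ag_z}{(1+g_a+g_z)(1+2g_a)(1+2g_z)}\le\frac{\Lambda}{\Lambda_0}<1.\tag{9}
$$

For instance, let the regressor consist of $N/2$ independent pairs of unit-variance entries, each pair having correlation $(\chi-1)/(\chi+1)$. Let one tap in each pair equal one and the other zero. Choose $\alpha=0$ and $\theta=N$, so that the average gain is asymptotically that of the RLS.

Then $g_a=3/2$, $g_z=1/2$ and $\nu=\lim\mu N\chi/8$. The left side of (9) equals $13/16$. The limiting learning curve is therefore bounded exactly when

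$$
\lim_{N\to\infty}(1-\lambda)N\chi<c_*,\qquad\text{where}\quad 32<c_*\le\frac{512}{13}<39.4 .
$$

## 5. Conclusion

The PRLS and PRMCC do not inherit the insensitivity of the RLS to input coloring. For the linearized recursion with independent regressors, the stability boundary and steady-state error were determined exactly, with $N\to\infty$ taken before $t\to\infty$. For the nonlinear algorithms on a noise-free delay line with unequal gains, sufficiently correlated autoregressive input was shown to prevent convergence. The second result gives no sharp value of $\rho_0$, and the exact boundary for a delay line remains open.

## Appendix A. Proof of the Convergence in Theorem 1

Rescaling the input leaves $\mathbf h^T\mathbf C\mathbf h$ unchanged, so assume $\|\mathbf C\|=1$. Fix $t$ and consider $n\le t/\mu$. Constants may depend on $t$ but not on $N$. Put

$$
\eta=\sqrt{\mu N},\qquad \mathbf z_n=\mathbf C^{-1/2}\mathbf x(n),\qquad \mathbf W_n=\mathbf z_n\mathbf z_n^T-\mathbf I,
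$$

$$
\mathbf B=\mathbf G\mathbf C^{-1/2},\qquad \boldsymbol\Phi=\mathbf I-\mu\beta\mathbf G,\qquad \mathbf F_j=\mathbf C^{1/2}\boldsymbol\Phi^j\mathbf B .
$$

Assumption 3 gives

$$
\|\mathbf B\|,\ \|\mathbf F_j\|\le c/\eta,\qquad |\mathrm{tr}\,\mathbf F_j|=|\mathrm{tr}(\boldsymbol\Phi^j\mathbf G)|\le cN.\tag{A.1}
$$

For diagonal $\mathbf D,\mathbf D'$, we have

$$
\mu\Big|\sum_{i,j}H_{ij}D_{ii}D'_{jj}\Big|=\mu\,|\mathrm{tr}(\mathbf C^{-1}\mathbf D\mathbf C\mathbf D')|\le\mu N\chi\,\|\mathbf D\|\|\mathbf D'\|.
$$

Hence the functions in (4) are equicontinuous and bounded by $ce^{-\beta g_-(a+b)}$. The same bound shows that, uniformly for $j,j'\le t/\mu$,

$$
\mu\,\mathrm{tr}(\mathbf F_j^T\mathbf F_{j'})=T(\mu j,\mu j')+o(1).\tag{A.2}
$$

### A.1. Expansion of the inverse correlation matrix

Write $\mathbf S_n=\mu\mathbf C^{-1/2}\mathbf R(n)\mathbf C^{-1/2}=(1+s_n)\mathbf I+\boldsymbol\Xi_n$, where

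$$
\boldsymbol\Xi_n=\mu\sum_{j\ge0}\lambda^jq_{n-j}\mathbf W_{n-j},\qquad s_n=\mu\sum_{j\ge0}\lambda^j(q_{n-j}-1).
$$

Call $n$ *good* if $\|\boldsymbol\Xi_n\|\le c_1\eta$ and $|s_n|\le\eta N^{-1/4}$. Apply Bernstein's inequality to the quadratic form of $\boldsymbol\Xi_n$ on a $1/4$-net of the sphere with at most $9^N$ points, and Hoeffding's inequality to $s_n$ [12]. For a large fixed $c_1$, a given time fails to be good with probability $O(e^{-c\sqrt N})$. Since $\mu\ge N^{-A}$, all times $0\le n\le t/\mu$ are good with probability tending to one.

By the matrix inversion lemma, (2) reads

$$
\mathbf h(n)=\mathbf h(n-1)-\mu d_n\mathbf B\mathbf S_{n-1}^{-1}\mathbf z_n\big[\psi_n\mathbf z_n^T\mathbf C^{1/2}\mathbf h(n-1)+\phi_n\big],
$$

where $d_n=(\lambda+\mu q_n\mathbf z_n^T\mathbf S_{n-1}^{-1}\mathbf z_n)^{-1}$. We compare it with

$$
\mathbf y(n)=\boldsymbol\Phi\mathbf y(n-1)-\mu\mathbf B\big[\mathbf U_n\mathbf C^{1/2}\mathbf y(n-1)+\phi_n\mathbf z_n\big],\tag{A.3}
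$$

where $\mathbf y(0)=\mathbf 0$ and $\mathbf U_n=\psi_n\mathbf W_n-\beta\boldsymbol\Xi_{n-1}$.

Suppose that $n-1$ is good. Apply both updates to a vector $\mathbf h$ determined by the past, and put $\mathbf a=\mathbf C^{1/2}\mathbf h$. Omitting time indices, their difference is

$$
\mathbf r=-\mu\mathbf B\big[(d\mathbf S^{-1}-\mathbf I)\mathbf z(\psi\mathbf z^T\mathbf a+\phi)+(\psi-\beta)\mathbf a+\beta\boldsymbol\Xi\mathbf a\big].
$$

The scalar $d$ is even in $\mathbf z$, and

$$
|d-1|\le c\mu(1+\|\mathbf z\|^2),\qquad \|\mathbf S^{-1}-\mathbf I+\boldsymbol\Xi\|\le c(\eta^2+\eta N^{-1/4}).
$$

Therefore, conditionally on the past,

$$
\|\mathrm E\,\mathbf r\|\le c\mu(\eta+N^{-1/4})\|\mathbf h\|,\qquad
\mathrm E\|\mathbf r\|^2\le c\mu(\eta^2+N^{-1})(1+\|\mathbf h\|^2).\tag{A.4}
$$

In (A.3), the term containing $\boldsymbol\Xi$ has norm at most $c\mu\|\mathbf y\|$. The terms containing $\mathbf W_n$ and $\phi_n\mathbf z_n$ are martingale differences. Their conditional second moments are at most $c\mu\|\mathbf y\|^2$ and $c\mu$, respectively.

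Modify both recursions so that, whenever $n-1$ is not good, they use (A.3) with $\boldsymbol\Xi_{n-1}$ replaced by zero. With probability tending to one, this changes neither trajectory. By Gronwall's inequality, the modified processes have bounded second moments. By (A.4), their difference $\boldsymbol\Delta$ satisfies

$$
\mathrm E\|\boldsymbol\Delta(n)\|^2\le(1+c\mu)\,\mathrm E\|\boldsymbol\Delta(n-1)\|^2+o(\mu).
$$

Thus $\|\mathbf h(n)-\mathbf y(n)\|\to0$ in probability.

### A.2. Series expansion

Iterating (A.3) gives $\mathbf C^{1/2}\mathbf y(n)=\sum_{k\ge0}\mathbf a_k(n)$, where

$$
\mathbf a_k(n)=(-\mu)^{k+1}\!\!\sum_{1\le i_0<\dots<i_k\le n}\!\!\mathbf F_{n-i_k}\mathbf U_{i_k}\mathbf F_{i_k-1-i_{k-1}}\cdots\mathbf U_{i_1}\mathbf F_{i_1-1-i_0}\,\phi_{i_0}\mathbf z_{i_0}.\tag{A.5}
$$

For the modified recursion, the preceding bounds give

$$
\mathrm E\|\mathbf a_{k+1}(n)\|^2\le c\mu\sum_{i<n}\mathrm E\|\mathbf a_k(i)\|^2,
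\qquad\text{hence}\qquad
\mathrm E\|\mathbf a_k(n)\|^2\le \frac{c^{k+1}}{k!}.\tag{A.6}
$$

The tail of the series is therefore uniformly small in probability. It remains to find the limit of $\mathbf a_k^T(n)\mathbf a_l(n)$ for fixed $k,l$. For this we use the unmodified terms.

### A.3. Evaluation of the terms

Write $\mathbf U_i=\sum_{j\le i}u_{ij}\mathbf W_j$, where $u_{ii}=\psi_i$ and $u_{ij}=-\beta\mu\lambda^{i-1-j}q_j$ for $j<i$. The absolute row and column sums of $(u_{ij})$ are bounded by a constant.

Expand a product of $r\in\{1,2\}$ copies of $\mathbf a_k^T\mathbf a_l$ using (A.5). Call each factor $\mathbf W_j$ a vertex with two legs, and each terminal factor $\mathbf z_{i_0}$ a vertex with one leg. If there are $m$ vertices, then there are $m$ factors $\mu$ and $m$ matrices $\mathbf F$.

Conditionally on the triples, Wick's formula expresses the expectation as a sum over pairings of the legs. Paired legs carry the same sample index. Since $\mathbf W_j$ is centered, its two legs are not paired with each other. A pairing groups the vertices into $p\le m/2$ connected blocks. It contributes a product of $\ell$ traces, in which each $\mathbf F$ appears once.

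For a fixed pairing, the expected absolute values of the coefficients formed from $u$ and $\phi$ sum to $O(\mu^{-p})$, because each block has one free time index. Requiring two blocks to have the same sample index reduces this sum to $O(\mu^{-p+1})$.

We claim that $\ell\le m-p$, with strict inequality if the pairing connects two copies. Start from the reference pairing that joins the two legs of each $\mathbf W$ and the two terminal legs of each copy. It has $m-r$ pairs and gives $r$ traces.

A *switch* exchanges partners between two pairs, and changes the number of traces by at most one. The given and reference pairings form $p$ alternating cycles, so $m-r-p$ switches turn one into the other. The only exception occurs when blocks join terminal legs of different copies. Then there are $p-1$ cycles, and one more switch is needed. Whenever the copies are connected, the first switch connecting them merges two traces. This lowers the bound on $\ell$ by two, and the claim follows.

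By (A.1), the total contribution of a pairing is at most

$$
c\,\mu^{m-p}N^{\ell}\eta^{-m}=c\,\eta^{m-2p}N^{\ell-m+p}.
$$

Only pairings with $p=\ell=m/2$ can survive. In particular, pairings that connect two copies vanish. Index coincidences between blocks also vanish, so the coefficients of different blocks may be treated as independent. Hence the variance of $\mathbf a_k^T\mathbf a_l$ tends to zero.

Now take $r=1$. In a surviving pairing, the terminal legs are joined, the $\mathbf W$'s form blocks of two, and every switch splits a trace. These blocks cannot cross, since the second of two crossing switches would merge traces.

Suppose that a block lies within one of the two chains (A.5). Then some two adjacent $\mathbf W$'s form a block and produce a factor $\mathrm{tr}\,\mathbf F_j$. By (A.1), this factor is $O(N)$ rather than $O(N/\eta)$, so the contribution vanishes.

The only remaining case is $k=l$, with the $a$-th $\mathbf W$ of one chain joined to the $a$-th $\mathbf W$ of the other. Its value is the product of the $k+1$ traces $\mathrm{tr}(\mathbf F_j^T\mathbf F_{j'})$ of corresponding factors. A block at positions $i,i'$ has weight

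$$
\sum_j\mathrm E[u_{ij}u_{i'j}]=
\begin{cases}
\mathrm E[\psi^2]+O(\mu),&i=i',\\[2pt]
-\tfrac12\mu b\,e^{-\mu|i-i'|}+o(\mu),&i\ne i',
\end{cases}
$$

where $b=2\beta\,\mathrm E[q\psi]-\beta^2\mathrm E[q^2]$.

Let $\kappa(x)=\mathrm E[\psi^2]\delta(x)-\tfrac b2e^{-|x|}$, with $\delta$ the Dirac mass. Extend all kernels by zero to negative arguments, and define

$$
(\mathcal L\gamma)(t,s)=\iint T(t-u,s-u')\,\kappa(u-u')\,\gamma(u,u')\,du\,du',
$$

$$
c_0(t,s)=\mathrm E[\phi^2]\int_0^\infty T(t-u,s-u)\,du.
$$

By (A.2), the surviving sum is a Riemann sum for $(\mathcal L^kc_0)(t,t)$. Combining this with (A.6), the excess error converges in probability to the finite value

$$
\xi(t)=\sum_{k\ge0}(\mathcal L^kc_0)(t,t).\tag{A.7}
$$

∎

## Appendix B. Proof of (6) and (7)

Put $\gamma_k=\mathcal L^kT$. The map $\mathcal L$ commutes with simultaneous shifts of both arguments, so (A.7) becomes

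$$
\xi(t)=\mathrm E[\phi^2]\sum_{k\ge0}\int_0^t\gamma_k(u,u)\,du.
$$

By (A.2), $T$ is a positive semidefinite kernel. The Fourier transform of $\kappa$ is

$$
\mathrm E[\psi^2]-\frac{b}{1+\omega^2}=\Psi(\omega)\ge0.
$$

By the Schur product theorem, $\mathcal L$ therefore preserves positive semidefiniteness. Hence $\gamma_k(u,u)\ge0$, and $\xi$ is nondecreasing.

Each $\gamma_k$ is continuous on the closed quadrant and decays exponentially. For $p\ge0$, let

$$
\hat\gamma_k(\omega)=\iint\gamma_k(t,s)\,e^{-(p+\mathrm i\omega)t-(p-\mathrm i\omega)s}\,dt\,ds\ \ge0 .
$$

For $k=0$, this equals

$$
\tau_p(\omega)=\lim_{N\to\infty}\mu\big\|\mathbf C^{1/2}\big(\beta\mathbf G+(p+\mathrm i\omega)\mathbf I\big)^{-1}\mathbf G\mathbf C^{-1/2}\big\|_F^2\le\frac{c}{1+\omega^2},
$$

and $\tau_0=\tau$.

The function $\hat\gamma_k$ is the Fourier transform of the continuous integrable function $x\mapsto\int\gamma_k(u+x,u)e^{-p(2u+x)}du$. Since $\hat\gamma_k\ge0$, it is integrable and Fourier inversion applies. This gives

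$$
\int_0^\infty e^{-2pu}\gamma_k(u,u)\,du=\int\hat\gamma_k\,\frac{d\omega}{2\pi},\qquad
\hat\gamma_{k+1}(\omega)=\tau_p(\omega)\int\Psi(\omega-\omega')\hat\gamma_k(\omega')\,\frac{d\omega'}{2\pi}.
$$

Let $\mathcal K_p$ be the operator (5) with $\tau_p$ in place of $\tau$. Then

$$
\int_0^\infty e^{-2pt}\,d\xi(t)=\mathrm E[\phi^2]\sum_{k\ge0}\big\langle\sqrt{\tau_p},\,\mathcal K_p^k\sqrt{\tau_p}\big\rangle.\tag{B.1}
$$

The operator $\mathcal K_p$ is self-adjoint and Hilbert–Schmidt, with a nonnegative kernel. Its norm $\Lambda(p)$, if positive, is an eigenvalue with a nonnegative unit eigenfunction $\varphi$. This eigenfunction vanishes wherever $\tau_p$ does, so $\langle\varphi,\sqrt{\tau_p}\rangle>0$.

All terms of (B.1) are nonnegative, and those with even $k$ are at least $\Lambda(p)^k\langle\varphi,\sqrt{\tau_p}\rangle^2$. The series therefore converges exactly when $\Lambda(p)<1$. Taking $p=0$ proves (6) and (7).

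By dominated convergence, $\mathcal K_p\to\mathcal K$ in Hilbert–Schmidt norm as $p\to0$. If $\Lambda>1$, then (B.1) is infinite for some $p>0$. Hence $\limsup_{t\to\infty}t^{-1}\log\xi(t)\ge2p$. ∎

## Appendix C. Proof of Theorem 2

We use the Carbery–Wright inequality [13]. If $P$ is a polynomial of degree at most $d$ in jointly Gaussian variables and $\mathrm E[P^2]>0$, then

$$
\Pr\big(|P|\le s\,(\mathrm E[P^2])^{1/2}\big)\le c\,d\,s^{1/d},\qquad s>0,\tag{C.1}
$$

with an absolute constant $c$.

### C.1. Whitening

Put $K=(1-\rho^2)^{-1/2}$ and $m_n=x(n-N+1)/K$. The vector

$$
\mathbf z_n=[u_n,\dots,u_{n-N+2},m_n]^T=\mathbf L\mathbf x(n)
$$

is standard Gaussian. The rows of $\mathbf L$ are $(\mathbf e_j-\rho\mathbf e_{j+1})^T$ for $j<N$, followed by $\mathbf e_N^T/K$. Define

$$
\mathbf a_n=\mathbf L^{-T}\mathbf h(n),\qquad \mathbf S_n=\mathbf L\mathbf R(n)\mathbf L^T,\qquad \mathbf M_n=\mathbf L^{-T}\mathbf G(\mathbf w(n-1))\mathbf L^T .
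$$

Then $e(n)=\mathbf z_n^T\mathbf a_{n-1}$, and (1) becomes

$$
\mathbf a_n=\mathbf a_{n-1}-\frac{q(n)e(n)\,\mathbf M_n\mathbf S_{n-1}^{-1}\mathbf z_n}{\lambda+q(n)\,\mathbf z_n^T\mathbf S_{n-1}^{-1}\mathbf z_n}.\tag{C.2}
$$

The $j$-th coordinate of $\mathbf L^{-T}\mathbf h$ is $\sum_{i\le j}\rho^{j-i}h_i$, multiplied by $K$ when $j=N$. Consequently

$$
\mathbf M_n=K\mathbf e_N\mathbf b_n^T+O(1),\qquad (\mathbf b_n)_j=\rho^{N-j}(g_j-g_{j+1})\ \ (j<N),\qquad(\mathbf b_n)_N=0,\tag{C.3}
$$

with the gains evaluated at $\mathbf w(n-1)$. The gains are bounded above and away from zero, so both $\|\mathbf M_n\|$ and $\|\mathbf M_n^{-1}\|$ are at most $cK$.

Let $\mathbf b_o$ be the vector in (C.3) evaluated at $\mathbf w_o$. By hypothesis, its limit as $\rho\to1$ is nonzero.

### C.2. Nondegeneracy of the input

Let $\bar{\mathbf S}_n=\sum_{j\ge0}\lambda^j\mathbf z_{n-j}\mathbf z_{n-j}^T$ and $\mathbf Z_n=[\mathbf z_n,\dots,\mathbf z_{n+N-1}]$. As $\rho\to1$, these objects converge jointly in law to those of a limit model. In that model, all the $m_n$ equal a single standard Gaussian variable $m$, independent of the innovations. We show that, in the limit model,

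$$
\det\mathbf Z_n\ne0,\qquad \mathbf b_o^T\bar{\mathbf S}_{n-1}^{-1}\mathbf z_n\neq0\qquad\text{almost surely.}\tag{C.4}
$$

An isolated unit innovation produces the $N$ consecutive regressors

$$
m\mathbf e_N,\quad \mathbf e_1+m\mathbf e_N,\quad\dots,\quad \mathbf e_{N-1}+m\mathbf e_N.\tag{C.5}
$$

They form a basis when $m\ne0$. Thus $\det\mathbf Z_n$ is a nonzero polynomial, which proves the first assertion.

For the second, $\bar{\mathbf S}_{n-1}^{-1}\mathbf z_n$ is a positive multiple of $\bar{\mathbf S}_n^{-1}\mathbf z_n$. Fix $m\neq0$ and all but the last $2N$ innovations. Then $\mathbf b_o^T\bar{\mathbf S}_n^{-1}\mathbf z_n$ is a rational function of these $2N$ variables.

Choose $j$ with $(\mathbf b_o)_j\neq0$. Set $u_{n-j+1}=u_{n-j+1-N}=A$, and set the other free innovations to zero. Divide the first $N-1$ coordinates of all regressors by $A$, and let $A\to\infty$. Every regressor tends to one of the vectors (C.5), all these vectors occur, and the current one is $\mathbf e_j+m\mathbf e_N$. Its dual vector in the basis (C.5) is $\mathbf e_j$. Hence $A\,\mathbf b_o^T\bar{\mathbf S}_n^{-1}\mathbf z_n$ tends to a positive multiple of $(\mathbf b_o)_j$. The rational function is not identically zero, and (C.4) follows.

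Since $\mathrm E[(\det\mathbf Z_n)^2]$ has a positive limit, (C.1) also shows that $\mathrm E\log^-|\det\mathbf Z_n|$ stays bounded as $\rho\to1$.

### C.3. Regular times

For $r\le\sigma$, let $\Omega_r$ be the event that $\|\mathbf a_n\|\le r$ for all large $n$. Since $\mathbf L$ is invertible, it suffices to prove that $\Pr(\Omega_r)=0$ for some $r>0$ independent of the initial state.

Put $J=N+5$ and $\delta=1/(18J^2)$. Call $n$ *regular* if

$$
\max\Big\{\|\mathbf S_{n-1}\|,\ \|\mathbf S_{n-1}^{-1}\|,\ \|\mathbf z_n\|,\ \|\mathbf z_{n+1}\|,\ \|\mathbf Z_n^{-1}\|,\ |m_n\mathbf b_n^T\mathbf S_{n-1}^{-1}\mathbf z_n|^{-1}\Big\}\le\Gamma .
$$

By (C.4), we can fix $\Gamma$ so that, for all $\rho$ near one, the same maximum formed with $\bar{\mathbf S}$ and $\mathbf b_o$ is at most $\Gamma/2$ with probability at least $1-\delta$.

On $\Omega_r$, for large $n$, we have $\|\mathbf b_n-\mathbf b_o\|\le cr$ and $1-q(n)\le r^2\|\mathbf z_n\|^2/2\sigma^2$. Therefore

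$$
\|\mathbf S_n-\bar{\mathbf S}_n\|\le o(1)+\frac{r^2}{2\sigma^2}\sum_{j\ge0}\lambda^j\|\mathbf z_{n-j}\|^4 .
$$

If $r$ is small enough, the ergodic theorem shows that the nonregular times have upper density at most $2\delta$, almost surely on $\Omega_r$. We also take $r$ small enough that $K(1-q(n))\le1$ at all large regular times. The constants are chosen in the order $\delta,\Gamma,K,r$. Those below may depend on $\Gamma$, but not on $K$, $\sigma$ or $r$.

### C.4. Growth at most times

Fix the past up to time $n-1$, and also $u_{n+1}$. As functions of $u_n$, the quantities

$$
e(n),\qquad \ell=\mathbf z_{n+1}^T\mathbf a_{n-1},\qquad y=\rho\,m_n\mathbf b_n^T\mathbf S_{n-1}^{-1}\mathbf z_n
$$

are real and affine. The function $Q=\lambda+\mathbf z_n^T\mathbf S_{n-1}^{-1}\mathbf z_n$ is a quadratic without real roots. Define the polynomial

$$
P=\ell Q-Ky\,e(n),
$$

which has degree at most three. Since $Km_{n+1}=\rho Km_n+u_{n-N+2}$, equations (C.2) and (C.3) give

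$$
e(n+1)=\frac{P(u_n)}{Q(u_n)}+O(|e(n)|)\tag{C.6}
$$

at all large regular times on $\Omega_r$.

The two terms of $P$ cannot cancel as polynomials. Indeed, let $\zeta$ be a complex root of $Q$. At a regular time, $|\zeta|\le c$ and $|\mathrm{Im}\,\zeta|\ge\sqrt{\lambda/\Gamma}$. Every real affine function $F$ therefore satisfies $|F(\zeta)|\ge c|F(u_n)|$. Since $Q(\zeta)=0$, it follows that $|P(\zeta)|\ge cK|e(n)|$. All norms on cubic polynomials are equivalent, so the Gaussian $L^2$ norm of $P$ satisfies

$$
\|P\|_2\ge cK|e(n)|.
$$

By (C.1), the event $|P(u_n)|<K^{-1/4}\|P\|_2$ has conditional probability at most $cK^{-1/12}$, given the past up to $n-1$. It is determined at time $n+1$. Apply the martingale law of large numbers separately to even and odd $n$. For large $K$, the times at which this event occurs have upper density at most $\delta$.

Call a regular time *expanding* if this event does not occur. On $\Omega_r$, the nonexpanding times have upper density at most $3\delta$. For large $K$, equation (C.6) gives

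$$
|e(n+1)|\ge K^{1/2}|e(n)|\tag{C.7}
$$

at all large expanding times.

Suppose that $n+1,\dots,n+J$ are all expanding, and let $e_*=\max_{1\le i\le N}|e(n+i)|$. By (C.2), $\|\mathbf a_{n+i}-\mathbf a_n\|\le cKe_*$ for $i\le N$. Hence $|\mathbf z_{n+i}^T\mathbf a_n|\le cKe_*$ for these $i$. The bound on $\mathbf Z_{n+1}^{-1}$ now yields $\|\mathbf a_n\|\le cKe_*$.

Starting from the time at which $e_*$ is attained, (C.7) applies at least six times. Thus

$$
\Gamma\|\mathbf a_{n+J}\|\ge|e(n+J+1)|\ge K^3e_*\ge cK^2\|\mathbf a_n\|.
$$

For large $K$, we conclude that

$$
\|\mathbf a_{n+J}\|\ge K\|\mathbf a_n\|.\tag{C.8}
$$

### C.5. Loss at the other times

The matrix $\mathbf A=\mathbf M_n\mathbf S_{n-1}^{-1}$ is determined by the past, and $\mathbf a_n-\mathbf a_{n-1}$ is a multiple of $\mathbf A\mathbf z_n$. Choose a unit vector $\mathbf p$ in the span of $\mathbf e_1$ and $\mathbf e_N$ that is determined by the past and orthogonal to $\mathbf A^{-1}\mathbf a_{n-1}$.

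The sine of the angle between $\mathbf A^{-1}\mathbf a_{n-1}$ and $\mathbf z_n$ is at least $|\mathbf p^T\mathbf z_n|/\|\mathbf z_n\|$. Therefore

$$
\|\mathbf a_n\|\ge\frac{\|\mathbf a_{n-1}\|}{\|\mathbf A\|\|\mathbf A^{-1}\|}\cdot\frac{|p_1u_n+p_Nm_n|}{\|\mathbf z_n\|}.
$$

In particular, $\mathbf a_n\neq\mathbf 0$ almost surely for every $n$. Taking logarithms gives

$$
\log\|\mathbf a_n\|-\log\|\mathbf a_{n-1}\|\ge-2\log K-V_n,\tag{C.9}
$$

where

$$
V_n=c+\log\big(\|\mathbf S_{n-1}\|\|\mathbf S_{n-1}^{-1}\|\big)+\log^+\|\mathbf z_n\|+\log^-|m_n|+\log^-\frac{|p_1u_n+p_Nm_n|}{\min(1,|m_n|)}\ \ge0.
$$

By (C.1), the last term has uniformly bounded conditional second moments. On $\Omega_r$, the inequality $r\le\sigma$ gives, for large $n$,

$$
\sum_{j=0}^{N-1}\lambda^je^{-\|\mathbf z_{n-j}\|^2/2}\,\mathbf z_{n-j}\mathbf z_{n-j}^T\ \preceq\ \mathbf S_n\ \preceq\ \bar{\mathbf S}_n+\lambda^n\mathbf S_0 .
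$$

Combine these bounds with the bound on $\mathrm E\log^-|\det\mathbf Z_n|$. The ergodic theorem and the martingale law of large numbers then show that

$$
\limsup_{n\to\infty}\frac1n\sum_{i\le n}V_i\le V
$$

almost surely on $\Omega_r$. The constant $V$ does not depend on $\sigma$, on $r$, or on $\rho$ near one.

### C.6. Completion of the proof

Divide the first $n$ times into blocks of length $J$, with $n$ a multiple of $J$. On $\Omega_r$, at most $(3\delta+o(1))n$ blocks contain a nonexpanding time. Use (C.9) on these blocks and on finitely many initial blocks, and use (C.8) on the rest. Almost surely on $\Omega_r$,

$$
\liminf_{n\to\infty,\ J\mid n}\frac{\log\|\mathbf a_n\|}{n}\ge\Big(\frac1J-3\delta-6J\delta\Big)\log K-V\ge\frac{\log K}{2J}-V .
$$

The right side is positive when $\rho$ is close enough to one. This contradicts the boundedness of $\mathbf a_n$ on $\Omega_r$. Hence $\Pr(\Omega_r)=0$. ∎
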